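# The Price of Eager Action Scoping in Acyclic Gray-Box Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with limited sampling access can save samples by discarding actions for good. *Eager action scoping*, due to Baier, Dubslaff, Wienhöft, and Kiebel, discards an action once its maximum likelihood quality falls below a lower confidence bound on the value of its state. In this paper, we determine how much value this can lose in acyclic gray-box Markov decision processes (MDPs) with goal rewards in $[0,1]$. Suppose that runs have at most $H$ steps, every action first receives at least $n$ free samples, and the confidence bounds hold at all times with probability at least $1-1/n$. For large $n$ and $H$, the worst-case expected loss is then $\Theta(\min\{1,\sqrt{H/n}\})$, and both upper and lower confidence bound sampling attain it. Evaluating all actions on equally many samples reduces the loss to $O(1/\sqrt n)$, for every sampler and regardless of depth and size. No rule that discards a bad coin as quickly does better. The key is a Hoeffding-type inequality for maximum likelihood values that covers all states of a run at no cost in its length.

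## 1 Introduction

Learning algorithms with stochastic guarantees keep an action until the data rule out that it is optimal. When samples are scarce, it is tempting to give up sooner. Baier et al. [2] formalize this for gray-box MDPs, whose topology is known but whose probabilities are not. Their algorithm learns an interval MDP (IMDP) by upper or lower confidence bound (UCB or LCB) sampling, and shrinks the *scope* of available actions after each episode. *Conservative* scoping removes an action if its upper bound is below the lower bound of its state. *Eager* scoping uses the maximum likelihood estimate in place of the upper bound. In the experiments of [2], eager scoping removes many more actions and loses little value, but no bound on the loss is given.

In this paper, we prove tight bounds for acyclic MDPs with goal rewards in $[0,1]$. A single unlucky sample can obviously mislead the eager rule, so we grant every action $n$ samples before any removal. We ask:

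- **(RQ1)** How large must $n$ be for eager scoping to be safe?
- **(RQ2)** How far can a different estimate improve on this?

For a single coin, the answer to (RQ1) is a constant. In an MDP, it grows linearly with the depth. Confidence bound sampling revisits actions that look good and neglects those that look bad. Hence, positive errors get corrected and negative ones persist, and these accumulate along a run. Our remedy, *balanced scoping*, compares actions on the same number of samples even if more are available.

In summary, our contributions for this class of MDPs are:

- Examples in which UCB and LCB sampling make eager scoping lose $\Omega(\min\{1,\sqrt{H/n}\})$ after a free warm-up of at least $n$ samples per action. At depth $O(n)$, almost all value can be lost. With confidence intervals that are valid at all times, we give a matching upper bound (Section 4).
- A maximal inequality for maximum likelihood values along a run, with absolute constants (Section 5.1).
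- A proof that, with such intervals, balanced scoping loses $O(1/\sqrt n)$ plus their failure probability, and a matching lower bound for all equally fast rules (Sections 5.2 and 5.3).

**Related work.** Action elimination with confidence intervals was analyzed by Even-Dar et al. [5]. Sharper intervals for statistical model checking appear in [10]. Kueffner et al. [7] show that intervals for a fixed sample size, as used in [2], are not valid under adaptive sampling, and they provide replacements. Our examples rest on a different effect: the lower bound that triggers the removal is exact. We know of no earlier bound on the loss of eager scoping.

The negative bias of adaptively sampled means is known for bandits [11,13] and as the hot stove effect [4]. We amplify it by a majority vote, as one can with semi-random sources [12]. Using only the first samples of an action, and treating missing data optimistically, are ideas from R-max [3,14].

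Summing variances along a run is the technique of Azar et al. [1]. The resulting uniform accuracy bounds [1,8] require, for values scaled to $[0,1]$, a number of samples per action that is linear in the horizon and logarithmic in the model size. Grünewälder and Obermayer [6] show that in acyclic chains the maximum likelihood value is a Rao–Blackwellized Monte Carlo estimate. Together with a union bound, this idea bounds the error along a run by $O(\sqrt{\log(2H)/n})$. Our maximal inequality removes the remaining dependence on $H$.

**Supplements.** The appendix contains all proofs omitted from the main text.

## 2 Preliminaries

We write $\|X\|=(\mathbb E X^2)^{1/2}$ and $x^+=\max\{x,0\}$.

**Markov decision processes.** An MDP $\mathcal M=(S,A,\imath,G,R,T)$ consists of finitely many states and actions, an initial state, goal states, rewards, and transition probabilities. A *pair* is a state $s$ together with an enabled action $a\in\mathit{Act}(s)$. Its successors form the set $\mathit{Post}(s,a)$. Exactly the goal states have no enabled action.

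*Throughout, $\mathcal M$ is acyclic, and $R$ takes values in $[0,1]$ on $G$ and is zero elsewhere.* This includes reachability objectives. The *depth* $H$ is the largest number of actions on a path. The optimal value and quality functions are $V^*$ and $Q^*$, and $\sigma^*$ is a deterministic strategy that is optimal in every state. The agent knows everything except the probabilities, including a lower bound $p_{\min}$ on the positive ones. The number of transitions of pairs with several successors is $N_t$.

**Samples.** Each pair has its own sequence $Z_1(s,a),Z_2(s,a),\dots$ of independent draws from $T(s,a)$. Its $i$-th execution reveals the $i$-th entry, and $\#(s,a)$ counts the revealed entries. A *sampler* is any procedure that chooses which pairs to execute based on past observations.

Let $\dot T_j(s,a)$ be the empirical distribution of the first $j$ entries, whether revealed or not. The *maximum likelihood quality* $\dot Q$ is the optimal quality function of the MDP with all actions of $\mathcal M$ and probabilities $\dot T_{\#(s,a)}(s,a)$.

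A *warm-up of size $n$* reveals a prescribed number, at least $n$, of entries of each pair before the first episode. The first IMDP and the first sampling strategy are computed from these entries.

**Interval MDPs.** The IMDP surrounds each empirical probability by an interval of radius $c(\#(s,a))$ and intersects it with $[p_{\min},1]$. Unsampled transitions receive $[p_{\min},1]$. We consider *original* intervals [2] and *anytime* intervals, with respective radii

$$c(j)=\sqrt{\frac{\ln(2N_t/\delta)}{2j}}\qquad\text{and}\qquad c(j)=\sqrt{\frac{\ln(4j^2N_t/\delta)}{2j}}.$$

Anytime intervals are also intersected with their predecessors at every update. In both versions, an update that would leave a pair without any distribution is skipped. By Hoeffding's inequality and a union bound over transitions and $j$, the anytime IMDP contains $\mathcal M$ at all times with probability at least $1-\delta$.

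We write $\underline V,\underline Q$ and $\overline V,\overline Q$ for the pessimistic and optimistic values within the current scopes. They are computed exactly by backward induction.

**Sampling and scoping.** An episode consists of $N$ runs under a fixed sampling strategy. UCB sampling picks an action maximizing $\overline Q$. LCB sampling picks one maximizing $\underline Q$, except that with probability $\epsilon\in(0,1)$ it picks uniformly at random.

A scoping rule is given by an estimate $E(s,a)$. After each episode, it permanently removes $a$ from the scope of $s$ if

$$\max\{E(s,a),\underline Q(s,a)\}<\underline V(s).\tag{1}$$

*Eager scoping* is the case $E=\dot Q$. The term $\underline Q$ only protects pessimistically optimal actions. The original rule of [2] omits it and computes $\underline V$ with a separate error tolerance $h$. Our lower bound covers that form as well.

The *scoped value* of a state is its optimal value in $\mathcal M$ restricted to the final scopes. The *loss* is $V^*(\imath)$ minus the scoped value of $\imath$.

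## 3 From estimation errors to lost value

In a large MDP, many optimal actions may be removed. Only the first removal on an optimal run matters.

**Lemma 1.** *Use anytime intervals, and suppose that they contain $\mathcal M$ at all times. Let $D(s)$ be the supremum of $(V^*(s)-E(s,\sigma^*(s)))^+$ over all scoping steps, with $D=0$ on $G$. Then the loss is at most the expectation of $\max_tD(s_t)$ over an independent $\sigma^*$-run $s_0s_1\dots$ from $\imath$.*

*Proof.* Rule (1) leaves $\underline V$ unchanged, and shrinking the intervals can only increase it. Hence every value that $\underline V(s)$ ever takes is a lower bound on the scoped value of $s$. If $\sigma^*(s)$ is removed, this scoped value is therefore at least $V^*(s)-D(s)$.

Follow $\sigma^*$ until the first state $x$ that is a goal or has lost its optimal action, and play optimally within the scopes from there. This earns at least $\mathbb E[V^*(x)-D(x)]$. By optional stopping, $\mathbb EV^*(x)=V^*(\imath)$. ∎

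## 4 Limits of eager scoping (RQ1)

### 4.1 An example for UCB and LCB sampling

**The grid.** The *cells* are the states $(t,i)$ with $0\le i\le t<m$. From a cell, a run moves *up* to $(t+1,i+1)$ or *down* to $(t+1,i)$. The states $(m,i)$ are goals with rewards

$$R(m,i)=\Big(1-\frac1n\Big)\mathbf 1[i\ge\theta]+\frac{i}{mn}.$$

The initial state has two deterministic actions. Action *go* leads to $(0,0)$, and *stop* leads to a goal with reward $\rho$. We set $p_{\min}=1/4$.

**The cells.** Let $\kappa=c(n)-c(4n)$. In each cell, the *main* action moves up with probability $1/2$. A further $L$ deterministic actions all lead to one auxiliary state of that cell. The only action there, the *decoy*, moves up with probability $1/2-\kappa$. The depth is $2m+1$, and $N_t=2m(m+1)$.

For LCB, the warm-up gives $n$ samples to each main action and $4n$ to each decoy. For UCB, these numbers are exchanged. All other actions receive $n$ samples.

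In both cases, the difference of the radii exactly offsets the disadvantage of the decoy. The sampler therefore prefers whichever action was luckier in the warm-up. This leaves a downward bias of order $1/\sqrt n$ per cell, which the threshold $\theta$ amplifies by a factor $\sqrt m$.

**Theorem 1.** *Consider UCB sampling, or LCB sampling with fixed $\epsilon$, with either kind of intervals and any $\delta\in[1/n,1)$. The following holds for eager scoping, as in (1) or in its original form with any $h$.*

*(a) There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$ and $H$, some MDP of depth at most $H$, warm-up of size $n$, and batch size $N$ give an expected loss of at least $c_0\min\{1,\sqrt{H/n}\}$.*

*(b) For every $\gamma\in(0,1/4)$ there is a constant $C$ such that, for all sufficiently large $n$, some MDP of depth at most $Cn$, warm-up of size $n$, and batch size $N$ satisfy the following. The optimal value $V^*(\imath)$ is at least $1-\gamma$, but with probability at least $1-\gamma$ the scoped value of $\imath$ is at most $\gamma$.*

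*One episode suffices. The size of the MDP and $N$ are polynomial in $n$, with a degree depending on $\gamma$ in (b).*

The proof is given in Appendix A.3. It bounds the estimates in the cells by independent random variables whose mean is below $1/2$.

### 4.2 A matching upper bound

No sampler can do more harm than UCB and LCB, up to a constant factor.

**Theorem 2.** *With anytime intervals and a warm-up of size $n$, eager scoping has expected loss at most $4\sqrt{H/n}+\delta$, for every sampler and any number of episodes.*

The proof in Appendix A.1 lets an adversary choose all sample counts after seeing all samples.

> Concerning (RQ1), with anytime intervals and $\delta=1/n$, the worst-case expected loss is $\Theta(\min\{1,\sqrt{H/n}\})$. The warm-up has to grow linearly with the depth.

## 5 Balanced scoping (RQ2)

### 5.1 A maximal inequality along runs

In a large MDP with few samples per pair, some states may be estimated badly. We show that an independent run is unlikely to meet any of them, however long it is.

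**Theorem 3.** *Let $\sigma$ be a deterministic strategy with value function $v$, and let $\dot v_j$ be its value function under the probabilities $\dot T_j$. Let $s_0s_1\dots$ be a $\sigma$-run from any fixed state, independent of the samples. For $n\ge2$, put*

$$Y=\sup_{j\ge n}\ \max_t\ |\dot v_j(s_t)-v(s_t)|.$$

*Then, for all $x>0$,*

$$\|Y\|\le8\sqrt{\frac{v(s_0)(1-v(s_0))}{n-1}}\qquad\text{and}\qquad\mathbb P(Y\ge x)\le8e^{-nx^2/37}.$$

*The tail bound also holds for $\mathbb E[Y\mid\text{samples}]$.*

The proof in Appendix A.2 combines two martingales. Given the samples, one runs forward along the run. Given the run, the other runs backward through the samples. Their variances satisfy an inequality that can be solved as soon as each pair has two samples.

### 5.2 The rule and its loss

For $j\ge1$, define $\tilde V_j=R$ on $G$ and $\tilde V_j(s)=\max_{a\in\mathit{Act}(s)}\tilde Q_j(s,a)$ elsewhere, where

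$$\tilde Q_j(s,a)=\frac1j\Big(\sum_{i\le\min\{j,\#(s,a)\}}\tilde V_j(Z_i(s,a))+(j-\#(s,a))^+\max_{s'\in\mathit{Post}(s,a)}\tilde V_j(s')\Big).$$

Thus samples beyond the $j$-th are ignored, and missing ones are assigned to the best successor. As for $\dot Q$, removed actions are included.

*Balanced scoping with parameter $n$* is rule (1) with

$$E(s,a)=\min_{j\in\{n,2n,4n,\dots\}}\tilde Q_j(s,a).$$

Once $j$ exceeds all counts, $\tilde Q_j$ is nondecreasing in $j$. Logarithmically many backward inductions therefore suffice. The rule needs no warm-up and places no restriction on the sampler.

**Theorem 4.** *With anytime intervals and $n\ge2$, for every sampler and any number of episodes, balanced scoping satisfies*

$$\mathbb E[\mathrm{loss}]\le8\sqrt{\frac{V^*(\imath)(1-V^*(\imath))}{n-1}}+\delta\le\frac4{\sqrt{n-1}}+\delta$$

*and $\mathbb P(\mathrm{loss}\ge x)\le8e^{-nx^2/37}+\delta$ for all $x>0$.*

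*Proof.* Take $\sigma=\sigma^*$. Backward induction gives $\tilde Q_j(s,\sigma^*(s))\ge\dot v_j(s)$, whichever entries have been revealed. By Lemma 1, the loss is at most $\mathbb E[Y\mid\text{samples}]$ outside an event of probability at most $\delta$. Now apply Theorem 3. ∎

### 5.3 Speed and optimality

A rule that never removes anything has no loss. We therefore also record how soon balanced scoping acts.

**Proposition 1.** *Use anytime intervals. Fix a pair $(s,a)$, a gap $\Delta>0$, and $j\in\{n,2n,\dots\}$. Let $\Lambda$ be the largest product of $|\mathit{Act}(x)|$ over the non-goal states $x$ of a path starting in $\mathit{Post}(s,a)$. With probability at least $1-\delta-\Lambda e^{-2j\Delta^2}$, balanced scoping removes $a$ no later than the first scoping step at which*

- *$\underline V(s)\ge Q^*(s,a)+\Delta$, and*
- *$(s,a)$ and all pairs reachable from it have at least $j$ samples.*

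**Example.** Take the grid with main actions only, rewards $\mathbf 1[i\ge m/2+2\sqrt m]$, and $\rho=1/2$. Then $Q^*(\imath,\mathit{go})\le e^{-8}$ and $\Lambda=1$. With $n=20$ samples per pair, balanced scoping removes *go* with probability at least $0.999-\delta$, for every $m$. In contrast, even after a warm-up with $m$ samples per pair, $\overline Q(\imath,\mathit{go})$ tends to $1$ in probability as $m\to\infty$ (Appendix A.4). Conservative scoping on these data thus keeps the action.

Neither the order $1/\sqrt n$ nor the condition $n\ge2$ in Theorem 4 can be improved.

**Proposition 2.** *(a) Let $n\ge16$, and let the initial state offer a sure reward $1/2$ and a coin that pays $1$ with probability $p$. Suppose that for $p=1/2-1/\sqrt n$, a procedure removes the coin within its first $n$ samples with probability at least $1/2$. Then its expected loss for $p=1/2+1/\sqrt n$ is at least $e^{-22}/(4\sqrt n)$.*

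*(b) For every $\gamma\in(0,1/2)$ there is an MDP with $V^*(\imath)=1-\gamma$ in which balanced scoping with $n=1$, applied when each pair has one sample, leaves $\imath$ an expected scoped value of at most $\gamma$.*

For $\delta\le1/3$, balanced scoping applied after the $n$-th sample meets the hypothesis of (a), by Proposition 1.

> Concerning (RQ2), balancing the sample counts removes all dependence of the loss on depth and size. Up to a constant factor and the additive $\delta$, the worst acyclic MDP is a single coin.

## 6 Concluding remarks

We determined the worst-case loss of eager scoping in acyclic MDPs with goal rewards in $[0,1]$. Its growth with the depth comes from sample counts that depend on the data, and the two samplers of [2] realize this growth in full. Ignoring surplus samples in the scoping estimate removes it. Those samples still contribute to the IMDP.

Our upper bounds rely on acyclicity. A step-bounded MDP can be made acyclic by adding a step counter, but then needs separate samples for each step. General contracting MDPs are not covered here. The upper bounds also require lower confidence bounds that are valid for the whole model, which a large tolerance $h$ does not provide. Whether balancing pays off on the benchmarks of [2] is a question for experiments.

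## A Appendix

We use three standard facts.

- **Doob's inequality.** For increasing or decreasing $\sigma$-algebras $\mathcal F_j$, we have $\|\sup_j|\mathbb E[X\mid\mathcal F_j]|\|\le2\|X\|$. This applies in particular to successive means of i.i.d. variables.
- **Bounded differences** [9]. If $X$ is a function of $B$ independent arguments, each of which can change it by at most $1/B$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/(8B)}$.
- **Change of measure.** Let $\mathbb P$ and $\mathbb P'$ be laws of $m$ bits. Suppose that after every history, their probabilities $p$ and $p'$ for the next bit satisfy $(p-p')^2\le\chi\,p'(1-p')$. Then the likelihood ratio has second moment at most $(1+\chi)^m$ under $\mathbb P'$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$\mathbb P'(\mathcal E)\ge\mathbb P(\mathcal E)^2e^{-\chi m}.\tag{2}$$

### A.1 Residuals along a run

Fix a deterministic strategy $\sigma$ with value function $v$. Write $P_x=T(x,\sigma(x))$ and $\dot P_{x,j}=\dot T_j(x,\sigma(x))$. Let $s_0\dots s_\tau$ be a $\sigma$-run independent of the samples, and put

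$$\nu^2=\operatorname{Var}R(s_\tau)\le v(s_0)(1-v(s_0))\le1/4.$$

Let $W\colon S\to[0,1]$ agree with $R$ on $G$. It may depend on the samples. Write $P_xW$ and $\operatorname{Var}_x(W)$ for its mean and variance under $P_x$, and define

$$\zeta(x)=W(x)-P_xW,\qquad X_t=\sum_{u=t}^{\tau-1}\zeta(s_u),\qquad\Gamma=\mathbb E\sum_{t<\tau}\operatorname{Var}_{s_t}(W).$$

**Lemma 2.** *We have*

$$\Gamma\le\|R(s_\tau)-v(s_0)+X_0\|^2\qquad\text{and}\qquad\big\|\max_t|W(s_t)-v(s_t)|\big\|\le2\big\|\max_t|X_t|\big\|.$$

*Proof.* Condition on the samples. The process $W(s_t)+\sum_{u<t}\zeta(s_u)$ is a martingale. Its increments have conditional variances $\operatorname{Var}_{s_t}(W)$, and its final value is $R(s_\tau)+X_0$. The expected sum of these variances is the variance of the final value, which is at most its mean squared distance from $v(s_0)$.

The martingale property also gives $W(s_t)-v(s_t)=\mathbb E[X_t\mid s_0,\dots,s_t]$. In absolute value, this is at most $\mathbb E[\max_u|X_u|\mid s_0,\dots,s_t]$, so Doob's inequality applies. Averaging the squared bounds over the samples proves both claims. ∎

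**Lemma 3.** *Define $W=R$ on $G$ and $W(x)=\inf_{j\ge n}\dot P_{x,j}W$ elsewhere. Then $\|\max_t|W(s_t)-v(s_t)|\|\le4\sqrt{H/n}$.*

*Proof.* We may assume $n\ge16H$, since otherwise the bound exceeds $1$. By acyclicity, the values of $W$ at the successors of $x$ are independent of the samples at $x$. Doob's inequality for sample means gives $\mathbb E\zeta(x)^2\le4\,\mathbb E\operatorname{Var}_x(W)/n$.

Put $\alpha=\|\sum_{t<\tau}|\zeta(s_t)|\|$. By Cauchy–Schwarz and Lemma 2,

$$\alpha\le2\sqrt{H\Gamma/n}\le2\sqrt{H/n}\,(\nu+\alpha)\le\sqrt{H/n}+\alpha/2.$$

Thus $\|\max_t|X_t|\|\le\alpha\le2\sqrt{H/n}$, and Lemma 2 concludes the proof. ∎

*Proof of Theorem 2.* Take $\sigma=\sigma^*$. All counts are at least $n$, so backward induction gives $\dot Q(s,\sigma^*(s))\ge W(s)$ at all times. Combine Lemmas 1 and 3, and bound the loss by $1$ if the intervals fail. ∎

### A.2 The maximal inequality

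Split the first $kB$ entries of every pair into $B$ consecutive groups of size $k$. Let $U_b$ be the value function of $\sigma$ estimated from the $b$-th groups, and let $\bar U=\frac1B\sum_bU_b$. Let $\mathcal F_j$ be generated by $\dot T_j$ and all entries after the $j$-th. These $\sigma$-algebras decrease in $j$.

The next lemma is the Rao–Blackwell identity in our sampling model (cf. [6]).

**Lemma 4.** *We have $\mathbb E\bar U=v$, and $\mathbb E[\bar U\mid\mathcal F_j]=\dot v_j$ for $j\ge kB$.*

*Proof.* The value $U_b(s)$ is a sum over paths of a reward times a product of empirical probabilities at distinct states. These factors are independent, and their means are the true probabilities. Given $\mathcal F_j$, the first $j$ entries of the pairs are in independent, uniformly random orders. The factors are then still independent, and their means are given by $\dot T_j$. ∎

**Lemma 5.** *For $k\ge2$, we have $\|\max_t|\bar U(s_t)-v(s_t)|\|\le4\nu/\sqrt{B(k-1)}$.*

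*Proof.* First take $W=U_1$, so that $\zeta(x)=(\dot P_{x,k}-P_x)W$. Given the samples at all other states, $\zeta(x)$ has mean zero and variance $\operatorname{Var}_x(W)/k$. For $u>t$, the residual $\zeta(s_u)$ does not depend on the samples at $s_t$, by acyclicity.

Given the run, $\zeta(s_{\tau-1}),\dots,\zeta(s_0)$ is therefore a martingale difference sequence. It follows that $\|X_0\|^2=\Gamma/k$ and that $X_0$ is orthogonal to every function of the run. Lemma 2 gives

$$k\|X_0\|^2=\Gamma\le\nu^2+\|X_0\|^2,$$

and hence $\|X_0\|^2\le\nu^2/(k-1)$.

Now take $W=\bar U$. Its residuals are the averages of those of $U_1,\dots,U_B$. Given the run, they again form a martingale difference sequence, and $X_0$ is an average of $B$ independent centered copies. Doob's inequality yields

$$\big\|\max_t|X_t|\big\|\le2\|X_0\|\le\frac{2\nu}{\sqrt{B(k-1)}}.$$

The second part of Lemma 2 concludes the proof. ∎

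*Proof of Theorem 3.* For a set $\beta$ of states, put

$$M_\beta=\max_{s\in\beta}|\bar U(s)-v(s)|,\qquad Y_\beta=\sup_{j\ge n}\max_{s\in\beta}|\dot v_j(s)-v(s)|.$$

If $kB\le n$, Lemma 4 and Jensen's inequality give

$$Y_\beta\le\sup_{j\ge n}\mathbb E[M_\beta\mid\mathcal F_j].\tag{3}$$

For the first claim, take $k=n$ and $B=1$. Condition on the run and let $\beta$ be its set of states. Doob's inequality and Lemma 5 give $\|Y\|\le8\nu/\sqrt{n-1}$.

For the tail bound, take $k=2$ and $B=\lfloor n/2\rfloor$. Call $\beta$ *light* if $\mathbb EM_\beta\le4/\sqrt B$. This is a deterministic property of $\beta$ that passes to subsets. By Lemma 5, from any starting state, the average of $\mathbb EM_\beta$ over the state set $\beta$ of the run is at most $2/\sqrt B$. So every singleton is light, and a whole run is light with probability at least $1/2$.

We now use a stopping argument in the style of the John–Nirenberg inequality. Cut the run into light segments, starting a new one at the first state whose inclusion would destroy lightness. The starting times are stopping times. By the Markov property, each segment is followed by another with conditional probability at most $1/2$. The expected number of segments is thus at most $2$.

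Fix a light set $\beta$ and $\lambda>0$. By (3) and Jensen's inequality, $e^{\lambda Y_\beta/2}\le\sup_j\mathbb E[e^{\lambda M_\beta/2}\mid\mathcal F_j]$. Doob's inequality and bounded differences in $U_1,\dots,U_B$ give

$$\mathbb Ee^{\lambda Y_\beta}\le4\,\mathbb Ee^{\lambda M_\beta}\le4\exp\Big(\frac{4\lambda}{\sqrt B}+\frac{\lambda^2}{8B}\Big).$$

The segments are independent of the samples. Summing over them yields the same bound for $\mathbb Ee^{\lambda Y}$, with leading factor $8$. By Jensen's inequality, that bound also holds with $\mathbb E[Y\mid\text{samples}]$ in place of $Y$.

By Chernoff's method, for $\eta\in(0,1)$ each of these two variables exceeds

$$\frac{4+\sqrt{\ln(8/\eta)/2}}{\sqrt B}$$

with probability at most $\eta$. Since $B\ge n/3$ and $\ln(8/\eta)\ge\ln8$, this threshold is less than $\sqrt{37\ln(8/\eta)/n}$. Set $\eta=8e^{-nx^2/37}$. If $\eta\ge1$, there is nothing to prove. ∎

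### A.3 Analysis of the grid

*Proof of Theorem 1.* We take $m$ and $n$ large, with $m=O(n)$. For both radii we then have

$$\frac{\ln N_t}{2n}\le c(n)^2\le\frac{3\ln n}{n},\qquad\frac{c(n)}4\le\kappa\le c(4n).$$

Put $b=1/(25\sqrt n)$, so that $b\le\kappa$. Let $F(p)=\mathbb P(\mathrm{Bin}(m,p)\ge\theta)$.

For an assignment $y$ of up-probabilities to the cells, let $\Phi(y)$ be the expected reward from $(0,0)$. It is multilinear in $y$. By backward induction, the value of $(t,i)$ is nondecreasing in $i$, and strictly increasing if all up-probabilities lie in $(0,1)$. Hence $\Phi$ is nondecreasing in each coordinate. For a constant assignment $p$, we have $|\Phi(p)-F(p)|\le1/n$. We will choose $\rho<\Phi(1/2)$, so that $V^*(\imath)=\Phi(1/2)$.

For UCB, we first analyze a modified sampler that always takes *go* in $\imath$. Step 4 removes this modification.

**Step 1: preferences.** Except with probability at most $1/n$, all warm-up frequencies of main actions and decoys are within $1/10$ of $1/2$. Then none of their intervals is clipped.

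In a given cell, let $u$ and $w$ be the warm-up errors of the up-probabilities of the main action and the decoy. For LCB, their lower endpoints are $\frac12+u-c(n)$ and $\frac12+w-c(n)$. For UCB, their upper endpoints are $\frac12+u+c(4n)$ and $\frac12+w+c(4n)$. By strict monotonicity, the sampler prefers the main action if $u>w$, and an action leading to the decoy if $u<w$. Ties may be broken arbitrarily.

**Step 2: counts.** Call a cell *relevant* if the walk with constant up-probability $\frac12-b$ visits it with probability at least $1/(nm^2)$. This walk meets an irrelevant cell with probability at most $1/n$.

Condition on the warm-up. The sampler's up-probabilities lie in $[\frac12-\kappa,\frac12]$, so (2) applies with $\chi=5\kappa^2$. If the main action of a relevant cell is preferred, each run therefore executes it with probability at least

$$q=\tfrac\epsilon2(1-\epsilon)(nm^2)^{-2}e^{-5\kappa^2m}\ge n^{-O(1)}.$$

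For the modified UCB sampler, read $\epsilon=1/2$ in this formula.

Choose $N=\lceil2n^2/q\rceil$ and $L=Nmn$. By Chernoff's bound, all these actions receive at least $n^2$ samples, except with probability at most $m^2e^{-n^2/4}$. The probability that the episode executes any main action that is not preferred is at most $Nm/L=1/n$. Let $\mathcal E$ be the event that none of the exceptions in Steps 1 and 2 occurs. Then $\mathbb P(\mathcal E)\ge1-3/n$.

**Step 3: independent bounds.** In a cell, let $u^*$ be the supremum of the absolute errors of the main action over sample sizes $j\ge n^2$. Let $w^*$ be the corresponding supremum for the decoy over $j\ge n$. Define

$$z=\tfrac12+u\,\mathbf 1[u<w]+|u|\,\mathbf 1[u=w]+u^*+(w^*+|u|-\kappa)^+.$$

These variables are nonnegative and independent across cells, since each depends only on the two sample sequences of its cell.

On $\mathcal E$, both estimated up-probabilities of a relevant cell are at most $z$ after the episode:

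- A preferred main action has $u\ge w$ and an estimate of at most $\frac12+u^*$.
- Any other main action has $u\le w$ and the estimate $\frac12+u$.
- Every estimate of the decoy is at most $\frac12-\kappa+w^*=\frac12-|u|+(w^*+|u|-\kappa)$.

The pessimistic up-probabilities are at most $z$ as well. Indeed, $z\ge\frac12-|u|>p_{\min}$, and the warm-up lower endpoint of the main action is at most $\frac12+u-\kappa\le z$. All other lower endpoints are bounded by $p_{\min}$ or by one of the estimates above.

We next bound $\mathbb Ez$. By the central limit theorem, $\sqrt n\,(u,w)$ converges to a pair of independent centered Gaussians with variances $1/4$ and $1/16$, in some order. Second moments are bounded, so

$$\sqrt n\;\mathbb E\big[u\,\mathbf 1[u<w]+|u|\,\mathbf 1[u=w]\big]\longrightarrow-\frac{\omega}{\sqrt{2\pi\cdot5/16}}<-0.044,$$

where $\omega\in\{1/4,1/16\}$ is the variance of the first Gaussian. Doob's inequality gives $\|u^*\|\le1/n$ and $\|w^*\|\le1/\sqrt n$. Since $(x-\kappa)^+\le x^2/(4\kappa)$,

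$$\mathbb E(w^*+|u|-\kappa)^+\le\frac1{n\kappa}\le\sqrt{\frac{32}{n\ln N_t}}.$$

Thus $\mathbb Ez\le\frac12-b$ for large $m$ and $n$.

Let $y=\min\{z,1\}$ in relevant cells and $y=1$ elsewhere. Put $M=\max\{\dot Q(\imath,\mathit{go}),\underline Q(\imath,\mathit{go})\}$, evaluated after the episode. On $\mathcal E$ we have $M\le\Phi(y)$. By independence and multilinearity, $\mathbb E\Phi(y)=\Phi(\mathbb Ey)\le F(\frac12-b)+2/n$. Hence

$$\mathbb EM\le F(\tfrac12-b)+5/n.\tag{4}$$

The quality of *stop* is exactly $\rho$ in every IMDP. So if $M<\rho$, both forms of eager scoping remove *go*, and the loss is at least $V^*(\imath)-\rho$.

**Step 4: unmodified UCB.** Outside the exception in Step 1, the value $\overline Q(\imath,\mathit{go})$ after the warm-up is at least the estimated value of the strategy that takes *go* and all main actions. By Lemma 4 with $k=1$, this estimate has mean $V^*(\imath)$ and variance at most $1/(4n)$. By Chebyshev's inequality, UCB agrees with the modified sampler except with probability at most

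$$\frac1n+\frac1{4n\,(V^*(\imath)-\rho)^2}.\tag{5}$$

**Step 5: part (a).** Let $m$ be the largest odd number not exceeding $\min\{n,(H-1)/2\}$, and let $\theta=(m+1)/2$. For $p\in[\frac12-b,\frac12]$,

$$F'(p)=m\binom{m-1}{(m-1)/2}\big(p(1-p)\big)^{(m-1)/2}\ge\sqrt{m/2}\,(1-2b^2m)\ge\frac{\sqrt m}2.$$

Put $r=\sqrt{m/n}/200$ and $J=(V^*(\imath)-M)^+$. Then $F(\frac12)-F(\frac12-b)\ge4r$, so (4) gives $\mathbb EJ\ge4r-6/n\ge2r$. Moreover, $M\ge W(\imath)$ for the function $W$ of Lemma 3 with $\sigma=\sigma^*$. Hence $\mathbb EJ^2\le16(2m+1)/n\le48m/n$.

From $\mathbb EJ\le r+\|J\|\,\mathbb P(J>r)^{1/2}$ we obtain $\mathbb P(J>r)\ge5\cdot10^{-7}$. Choose $\rho=\Phi(1/2)-r$. The bound (5) becomes $1/n+10^4/m$, which tends to zero. The expected loss is therefore at least an absolute constant times $r$.

**Step 6: part (b).** Choose $C'$ with $e^{-C'/1250}\le\gamma^2/4$. Put $m=\lceil C'n\rceil$, $\theta=m(1-b)/2$, and $\rho=\gamma$. By Hoeffding's inequality, both $1-F(\frac12)$ and $F(\frac12-b)$ are at most $e^{-mb^2/2}\le\gamma^2/4$.

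For large $n$, this gives $V^*(\imath)\ge1-\gamma$ and, by (4), $\mathbb EM\le\gamma^2/2$. Markov's inequality yields $\mathbb P(M\ge\rho)\le\gamma/2$. Finally, (5) is $O(1/n)$. ∎

### A.4 Speed and optimality

*Proof of Proposition 1.* Let $\dot V_j$ and $\dot Q_j$ be the optimal value and quality functions under $\dot T_j$. Fix $\lambda>0$ and put $\psi(x)=(\mathbb Ee^{\lambda j\dot V_j(x)})^{1/j}$.

The samples of a pair $(x,a')$ are independent of the values $\dot V_j$ at its successors. Conditioning on these samples and applying Hölder's inequality to $j$ factors gives

$$\mathbb Ee^{\lambda j\dot Q_j(x,a')}\le\mathbb E\prod_{i\le j}\psi(Z_i(x,a'))=\big(T(x,a')\psi\big)^j.$$

Bounding a maximum by a sum yields $\psi(x)\le|\mathit{Act}(x)|^{1/j}\max_{a'}T(x,a')\psi$. On goals, $\psi\le1+(e^\lambda-1)R$. By backward induction,

$$\mathbb Ee^{\lambda j\dot Q_j(s,a)}\le\Lambda\big(1+(e^\lambda-1)Q^*(s,a)\big)^j.$$

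This is $\Lambda$ times a binomial moment generating function. Hoeffding's bound gives $\mathbb P(\dot Q_j(s,a)\ge Q^*(s,a)+\Delta)\le\Lambda e^{-2j\Delta^2}$.

At a scoping step as in the statement, $\tilde Q_j(s,a)=\dot Q_j(s,a)$. If the intervals contain $\mathcal M$, then also $\underline Q(s,a)\le Q^*(s,a)$. So (1) holds outside the two exceptional events. ∎

*Proof for the example.* Let $\hat p$ be the vector of empirical up-probabilities, and put $y=\min\{\hat p+c(m),1\}$. With probability tending to $1$, no interval of a main action is clipped, and then $\overline Q(\imath,\mathit{go})=\Phi(y)$. For large $m$, multilinearity gives $\mathbb E\Phi(y)\ge F(\frac12+c(m)/2)$. This tends to $1$ because $c(m)\sqrt m\to\infty$. ∎

*Proof of Proposition 2.* (a) The removal event depends only on the first $n$ tosses and on the procedure's own randomness. Inequality (2) applies with $\chi=22/n$, and common independent randomness does not affect it. Hence the good coin is removed with probability at least $e^{-22}/4$, at a loss of at least $1/\sqrt n$.

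(b) Take $m$ layers of $\ell$ states. The initial state moves to a uniformly random state of layer $1$. In layer $t<m$, action *go* moves to a uniformly random state of layer $t+1$. In layer $m$, it pays $1$ with probability $1-\gamma$ and $0$ otherwise. Each state of layer $t$ can also *stop* with a sure reward $\rho_t$, where

$$\gamma/3>\rho_1>\dots>\rho_m>p_{\min}=1/\ell.$$

Then $V^*(\imath)=1-\gamma$. With one sample per pair, all intervals are $[p_{\min},1]$. So in layer $t$ we have $\underline Q(s,\mathit{go})<\underline V(s)=\rho_t$.

Call a state *doomed* if following the samples of *go* from it ends in reward $0$. A doomed state $s$ in layer $t$ has $\tilde Q_1(s,\mathit{go})<\rho_t$ and therefore loses *go*.

Draw an independent run that always takes *go*, and follow the samples from each of its $m$ layer states, layer by layer. Until two of these paths meet, each step reveals a new independent entry. Some two of them therefore meet with probability at most $m^3/\ell$. If none meet, their final rewards are independent. Thus the run avoids all doomed states with probability at most $(1-\gamma)^m+m^3/\ell$.

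The expected scoped value of $\imath$ is at most $\gamma/3+(1-\gamma)^m+m^3/\ell$. Choosing first $m$ and then $\ell$ large makes this at most $\gamma$. ∎
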